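# MINIMAX ESTIMATION IN A PROPORTIONAL ADDITIVE MODEL WHEN THE DESIGN IS A CURVE

Claude

*Autonomous unpublished manuscript*

*Abstract:* In an additive model with components $g,\gamma g,\gamma^2g,\ldots$, where $0<\gamma<1$, the parameter $\gamma$ is normally easier to estimate than the function $g$. This paper studies designs concentrated on a curve, each covariate being the image of the preceding one under a smooth hyperbolic map $T$ of an interval or circle. The information for $\gamma$ is then zero. Suppose that $g$ has $\beta$ bounded derivatives and $\gamma\Lambda^\beta>1$, where $\Lambda$ is the maximal expansion rate of $T$. Near a generic $g$, the local minimax risk for $\gamma$ is $n^{-1/q+o(1)}$, where $q>2$ is a moment index of the derivatives of the iterates of $T$. The exact order is obtained for increasing and for expanding maps. For an increasing map, $\gamma$ is as hard to estimate as a derivative of order $\log(1/\gamma)/\log\Lambda$. With finitely many covariates, the minimax rate for $g$ is, up to a factor $n^{o(1)}$, the slower of $n^{-1/q}$ and the univariate rate.

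*Key words and phrases:* Concurvity, hyperbolic map, local minimax risk, proportional additive model, Weierstrass function, zero information.

## 1. Introduction

Regression on several lags of one variable is often simplified by letting every lag act through the same function. Geometric weights give
$$Y=g(X_1)+\gamma g(X_2)+\cdots+\gamma^{d-1}g(X_d)+\sigma\epsilon,\qquad 0<\gamma<1. \tag{1.1}$$
This is the leading case of the proportional additive model of Yang (2002), who was motivated by the nonparametric GARCH model of Hafner (1998).

Yang's direct estimator rests on the fact that, on the diagonal $X_1=\cdots=X_d$, the regression function is a multiple of $g$. One curve therefore carries the whole shape of $g$. That curve says nothing about $\gamma$, which can be absorbed into the scale of $g$. How accurately can $\gamma$ and $g$ be estimated if the covariates lie on some other curve?

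I consider the curves $X_{\alpha+1}=T(X_\alpha)$, where $T$ is a smooth map of $M=[0,1]$ or $M=\mathbb R/\mathbb Z$ into itself, and allow $2\le d\le\infty$. The diagonal corresponds to the identity map. Write $Uh=h\circ T$ and $c_\gamma(z)=\sum_{0\le j<d}\gamma^jz^j$. As a function of $X=X_1$, the regression function is
$$m_{\gamma,g}=c_\gamma(U)g.$$
The operator $c_\gamma(U)$ has the bounded inverse $(1-\gamma U)(1-\gamma^dU^d)^{-1}$ on continuous functions, with the second factor omitted if $d=\infty$. So every value of $\gamma$ fits exactly with some continuous $g$, and the semiparametric information for $\gamma$ is zero. However, the function that fits a wrong value is typically rough.

I determine how much can be learned from this roughness. Let $T$ be hyperbolic, let $g$ be generic with $\beta$ bounded derivatives, and let $\gamma\Lambda^\beta>1$, where $\Lambda$ is the maximal expansion rate of $T$. The local minimax rate for $\gamma$ is then $n^{-1/q+o(1)}$, with $q$ given by (2.1). If $T$ is increasing, $\Lambda$ is the steepest slope at which its graph crosses the diagonal, and the exact rate is
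$$n^{-(\beta-H)/(2\beta+1)},\qquad H=\log(1/\gamma)/\log\Lambda. \tag{1.2}$$
This is slower than the univariate rate for a function with $\beta$ derivatives. For finite $d$ it becomes the rate for $g$ as well. The results concern independent observations from (1.1), not the GARCH process itself.

Root-$n$ estimation of $\gamma$ is treated by Yang (2002), Carroll, Härdle and Mammen (2002), and Linton and Mammen (2005), for designs that have joint densities. The recent minimax theory of Ferrere, Gamboa and Loubes (2026) for dependent additive designs also assumes a density. A design on a curve exhibits exact concurvity in the sense of Buja, Hastie and Tibshirani (1989).

The idea that a coefficient is estimable when its regressor is rougher than the nuisance is familiar from spatial confounding; see Bolin and Wallin (2024), Datta and Stein (2025), and Huang (2026). In (1.1) the covariates are smooth functions of $X$, and the rough object is generated by the unknown $g$. It is a Weierstrass-type series, whose regularity has been studied from Hardy (1916) to Ren and Shen (2021). Wang, Herbert and Gao (2023) obtain Hölder exponents of the form $H$ for discounted value functions, which correspond to $d=\infty$. I know of no earlier minimax rate for the present problem.

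Section 2 gives the estimator of $\gamma$ and its rate. Section 3 treats $g$, and Section 4 contains examples. Assumptions and proofs are collected in the Appendix.

## 2. Estimating the Parameter

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be i.i.d. from (1.1), with normal errors and $\mathbf X_i=(X_i,TX_i,\ldots)$. The density of $X_i$ is bounded above and away from zero. Put
$$D_j=|(T^j)'|,\qquad \Lambda=\lim_j\|D_j\|_\infty^{1/j}.$$
The map $T$ is assumed hyperbolic, meaning that it expands outside the basins of its attracting cycles. Such maps are dense among smooth maps of $M$ (Kozlovski, Shen and van Strien (2007)). On an interval, Assumption A1 adds a condition on the endpoints.

For an integer $\beta\ge1$, let $\mathcal H^\beta$ consist of the functions with a Lipschitz $(\beta-1)$-st derivative, normed by $\|g\|_{(\beta)}=\max_{k\le\beta}\|g^{(k)}\|_\infty$. Fix $\gamma_0$, $g_0$ and $L>\|g_0\|_{(\beta)}$, and define
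$$\Gamma=[\gamma_0,\gamma_0+\eta],\qquad \mathcal G=\{g:\|g\|_{(\beta)}\le L,\ \|g-g_0\|_\infty\le\eta\},$$
$$R_n=\inf_{\tilde\gamma}\sup_{\Gamma\times\mathcal G}E|\tilde\gamma-\gamma|.$$
Smaller values of $\gamma$ are harder to estimate, so $\gamma_0$ is placed at the left end of $\Gamma$.

For $N\subset M$, let
$$q(N)=\sup\Big\{u\ge2:\ \sum_{j\ge0}\gamma_0^{uj}\int_ND_j(x)^{\beta(u-2)}dx<\infty\Big\},\qquad q=q(M). \tag{2.1}$$
This is an analogue of the moment index of Kesten (1973) for random products. Let $\mathcal S$ be the set of points all of whose neighborhoods $N$ have $q(N)=q$.

Some functions must be excluded. A constant $g$, for instance, says nothing about $\gamma$. Let $\omega=e^{2\pi i/d}$, with $\omega=1$ if $d=\infty$, and put
$$W_{t,g}=\sum_{j\ge0}(\omega t)^jU^jg,\qquad W_0=W_{\gamma_0,g_0}.$$
The *branching case* is that in which $d<\infty$, $T$ has an attracting cycle, and $q<2+1/\beta$. In that case, two interior points $y,y'$ of $M$ are *linked* if $T^ky=T^ky'$ and $D_k(y),D_k(y')>1$ for some $k$. In every other case, all pairs are linked.

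Call $g_0$ *regular* if there is no open interval $N$ meeting $\mathcal S$, and no complex $f\in\mathcal H^\beta(N)$, such that $W_0-f$ takes equal values at every linked pair in $N$. Outside the branching case, this just says that $W_0$ is not of class $\mathcal H^\beta$ near any point of $\mathcal S$.

The estimator counts the outcomes of linear tests. For each $\theta=\theta_k=\gamma_0+k\eta/n$, $1\le k\le n$, choose $\delta\ge0$ and $\boldsymbol\pi(\theta)\in\mathbb R^n$ measurably to minimize $\delta+|\boldsymbol\pi|$, where $|\cdot|$ is the Euclidean norm, subject to
$$\frac1{\gamma-\theta}\sum_{i=1}^n\pi_i\sum_{\alpha=1}^d\gamma^{\alpha-1}g(X_{i\alpha})\ge1\quad\text{for all }g\in\mathcal G,\ \gamma\in\Gamma\text{ with }|\gamma-\theta|>\delta. \tag{2.2}$$
For fixed $\delta$ this is a convex program. Set
$$\widehat\gamma=\gamma_0+\frac\eta n\,\#\Big\{k:\sum_i\pi_i(\theta_k)Y_i>0\Big\}. \tag{2.3}$$
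Estimation through one-sided tests follows Donoho and Liu (1991), and minimax linear weights follow Donoho (1994). The estimator is local, since it uses $\Gamma$ and $\mathcal G$. It does not use $T$, $q$, $\sigma$ or the design density.

**Theorem 1.** *Under assumptions* A1–A4, *one has $2<q<\infty$, and for every sufficiently small fixed $\eta>0$,*
$$R_n=n^{-1/q+o(1)}.$$
*If $M=[0,1]$ and $T'>0$, or if $T$ is an expanding circle map, then $R_n\asymp n^{-1/q}$. The estimator (2.3) attains these rates. The lower bounds do not require the regularity assumption* A4.

**Theorem 2.** *Under assumptions* A1 *and* A3, *the regular functions form a dense $G_\delta$ subset of $\mathcal H^\beta$.*

The condition $\gamma_0\Lambda^\beta>1$ in A3 cannot be reversed. If $\gamma_0\Lambda^\beta<1$, Lemma A.1(i) shows that $\gamma U$ has spectral radius below one on $\mathcal H^\beta$ for $\gamma$ near $\gamma_0$. Then $c_\gamma(U)$ is invertible on that space, and $R_n$ does not tend to zero. I do not treat the case of equality.

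## 3. Estimating the Function

Let $d<\infty$. Then $m_{\gamma,g}$ lies in a fixed ball of $\mathcal H^\beta$, and a standard smoother $\widehat m$ has uniform risk $O\{(\log n/n)^{\beta/(2\beta+1)}\}$ (Stone (1982)). If $\gamma$ and $T$ are known, $c_\gamma(U)^{-1}\widehat m$ estimates $g$ at that rate. For unknown $\gamma$, put $\widehat g=c_{\widehat\gamma}(U)^{-1}\widehat m$. This estimator does use $T$.

**Theorem 3.** *Under assumptions* A1–A4, *with $d<\infty$ and $\eta$ sufficiently small,*
$$\inf_{\tilde g}\sup_{\Gamma\times\mathcal G}E\|\tilde g-g\|_\infty=n^{-\min\{1/q,\ \beta/(2\beta+1)\}+o(1)},$$
*and $\widehat g$ attains this rate.*

Thus not knowing one scalar costs a power of $n$ exactly when $q>2+1/\beta$.

## 4. Examples

Write $H=\log(1/\gamma_0)/\log\Lambda$. The condition $\gamma_0\Lambda^\beta>1$ says that $\Lambda>1$ and $H<\beta$.

**Example 1.** Let $T'>0$ on $[0,1]$, with $T'\ne1$ at every fixed point. Then $\Lambda$ is the largest slope at a fixed point, and Lemma A.3 gives $q=(2\beta+1)/(\beta-H)$. This yields (1.2), the familiar rate for a derivative of order $H$. Here $q>2+1/\beta$, so the univariate rate for $g$ is always lost.

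For the growth curve $T(x)=\Lambda x/\{1+(\Lambda-1)x\}$, one has $\mathcal S=\{0\}$, and $g_0(x)=x$ is regular. To see this, use the coordinate $u=x/(1-x)$, in which $T$ is multiplication by $\Lambda$. Then
$$\int_0^\infty u^{\xi-1}W_0\,du=\frac{-\pi}{(1-\omega\gamma_0\Lambda^{-\xi})\sin\pi\xi},\qquad-\min(1,H)<\operatorname{Re}\xi<0.$$
If $W_0$ were of class $\mathcal H^\beta$ near zero, Taylor's formula would continue the integral to $\operatorname{Re}\xi>-\beta$ with poles only at integers. But the right side has nonreal poles on $\operatorname{Re}\xi=-H$.

**Example 2.** Let $T(x)=\Lambda x\bmod1$ on the circle, with $\Lambda\ge2$ an integer. For $\Lambda=2$ and uniform $X$, the vector $\mathbf X$ is a lag vector of the Bernoulli autoregression of Andrews (1984). Formula (2.1) gives
$$R_n\asymp n^{-(\beta-H)/(2\beta)}.$$
For finite $d$, the univariate exponent for $g$ is retained if and only if $H\le\beta/(2\beta+1)$.

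The function $g_0(x)=\cos2\pi x$ is regular. Indeed, $W_0=g_0+\omega\gamma_0UW_0$ would spread smoothness from any arc to the whole circle. This is impossible, since the Fourier coefficient of $W_0$ at $\Lambda^j$ has modulus $\gamma_0^j/2$.

With $\gamma_0=0.7$, $\Lambda=2$ and $\beta=2$, the exponents in the two examples are about $0.30$ and $0.37$. The univariate exponent is $0.40$.

## Appendix

The assumptions are as follows. A cycle is attracting if its multiplier has modulus below one.

A1: *The map $T:M\to M$ is $C^\infty$. For some $p_0$, one has $D_{p_0}>1$ at every point outside the basins of attracting cycles. If $M=[0,1]$, an endpoint outside these basins is mapped to an endpoint.*

A2: *The $X_i$ are i.i.d. with a density $\varphi$ bounded above and away from zero on $M$. The $\epsilon_i$ are i.i.d. $N(0,1)$, independent of the $X_i$, and $\sigma>0$.*

A3: *$0<\gamma_0<1$, $\gamma_0\Lambda^\beta>1$ and $\|g_0\|_{(\beta)}<L$.*

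A4: *The function $g_0$ is regular.*

The map is *expanding* if it has no attracting cycle, so that $D_{p_0}>1$ everywhere. Balls and open intervals are relative to $M$. Lebesgue measure is written $|\cdot|$ and is used in all norms. Constants $c,C>0$ do not depend on $n$, points, times $j$, or levels $v,w$. Put
$$S_j=\gamma_0^jD_j^\beta,\qquad\Sigma_j=\sum_{i\le j}S_i,\qquad\tau_v=\min\{j:S_j\ge v\},$$
$$a_N(v)=\int_N\gamma_0^{2\tau_v},\qquad a=a_M,\qquad s=q-2,$$
with $\gamma_0^\infty=0$. Choose $C_1>1$ with $S_{j+1}\le C_1S_j$. For $v>1$, one has $v\le S_{\tau_v}<C_1v$ when $\tau_v<\infty$.

By A1 and compactness, there is a compact subset $Z$ of the basins, with $T(Z)\subset Z$, outside which $D_{p_0}\ge1+c$. Include in $Z$ the endpoints that lie in basins. Off $Z$, $|T'|\ge c$. On $Z$, the derivatives of $T^j$ of orders $1,\ldots,\beta+1$ decay geometrically in $j$. For expanding maps, $Z$ is empty.

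Call $(x,j)$ *$A$-expanding* if
$$D_i(x)\le A\kappa^{i-j}D_j(x),\qquad0\le i\le j.$$
Fix $\kappa>1$ and $A_0\ge1$ so that $(x,j)$ is $A_0$-expanding whenever $T^{j-1}x\notin Z$ or $j=\tau_v(x)$. The latter only requires $\kappa\le\gamma_0^{-1/\beta}$. These pairs are versions of the hyperbolic times of Alves (2000), and the first lemma collects standard distortion estimates.

**Lemma A.1.** *Let $\bar D_j=(\sum_{i\le j}D_i^2)^{1/2}$ and $G_j=\sum_{i\le j}\gamma_0^i\bar D_i^\beta$.*

(i) *$\sum_{i\le j}|(T^i)^{(k)}|\le C\bar D_j^k$ for $1\le k\le\beta+1$, and $G_j\le C\Sigma_j$.*

(ii) *Given $A$, the following holds for all small $\rho$. If $(x,j)$ is $A$-expanding, then $T^j$ is injective on the ball of radius $5\rho/D_j(x)$ about $x$. On that ball, $1/2\le D_i/D_i(x)\le2$ for $i\le j$.*

(iii) *For $h\ge0$, $\int1\{(y,i)\text{ is }A\text{-expanding}\}\,h(T^iy)\,dy\le C_A\int h$.*

**Proof.** (i) Let $e$ be the time at which the orbit enters $Z$. I claim that $|(T^i)^{(k)}|\le CD_i^k$ for $i\le e$. Assume this for orders below $k$. By the chain rule, $u_i=(T^i)^{(k)}/(T^i)'$ satisfies $|u_{i+1}-u_i|\le CD_i^{k-1}$ for $i<e$. Summing the geometric series proves the claim. For $i>e$, composition with $T^{i-e}$ on $Z$ bounds the derivative by $D_e^k$ times a factor decaying geometrically in $i-e$. Hence $\bar D_j\asymp D_{\min(j,e)}$, and both assertions follow.

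(ii) First, $|T'(T^ix)|\ge c$ for $i<j$. This is known if $T^ix\notin Z$. Otherwise it follows from
$$D_j(x)\le C|T'(T^ix)|D_i(x)\le CA|T'(T^ix)|D_j(x).$$
If the ratio bound holds up to time $i$, then $|T^ly-T^lx|\le10\rho A\kappa^{l-j}$ for $l\le i$. Therefore $|\log\{D_{i+1}(y)/D_{i+1}(x)\}|\le C\rho$, which closes the induction. So $T^j$ is monotone on the ball, with image of length at most $20\rho<1$.

(iii) By (ii), the balls of radius $\rho/D_i(y)$ about the $A$-expanding preimages $y$ of one point are disjoint. Thus $\sum_y1/D_i(y)\le1/\rho$. Now change variables. ∎

**Lemma A.2.** *Let $v>1$ and $E\subset\{\tau_v<\infty\}$. To $x\in E$ attach $j=\tau_v(x)$ and the ball $I$ of radius $\rho/D_j(x)$ about $x$. There is a countable disjoint subfamily with*
$$\sum_I\gamma_0^{2j}|I|\ge c\int_E\gamma_0^{2\tau_v}.$$
*If $N$ contains the $10\rho$-neighborhood of $\{T^{\tau_v(x)}x:x\in E\}$, then with $C_2=2^\beta C_1$,*
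$$\int_E\gamma_0^{2\tau_{C_2vw}}\le C\,a(2^{-\beta}v)\,a_N(w),\qquad w>1. \tag{A.1}$$

**Proof.** Vitali's lemma gives a disjoint subfamily such that each original ball lies in the fivefold enlargement $5I$ of a selected ball with at least half its radius. Since $\gamma_0^j\asymp v\cdot(\text{radius})^\beta$, the first claim follows.

On $5I$ one has $S_i<C_2v$ for $i\le j$. So $\tau_{C_2vw}\ge j+\tau_w\circ T^j$ there, and the integral over $5I$ is at most $C\gamma_0^{2j}|I|a_N(w)$. On $I$ one has $\tau_{2^{-\beta}v}\le j$, so $\sum_I\gamma_0^{2j}|I|\le a(2^{-\beta}v)$. ∎

**Lemma A.3.** *One has $q(N)-2=\sup\{t:a_N(v)=O(v^{-t})\}$ and $0<s<\infty$. For $v\ge1$ and $\varepsilon>0$,*
$$cv^{-s}\le a(v)\le C_\varepsilon v^{-s+\varepsilon}.$$
*For expanding maps, and for interval maps with $T'>0$, $a(v)\asymp v^{-s}$. In the latter case $s=(2H+1)/(\beta-H)$.*

**Proof.** With $u=2+t$, the series in (2.1) is $\sum_j\gamma_0^{2j}\int_NS_j^t$. Also
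$$a_N(v)\le\sum_j\gamma_0^{2j}|N\cap\{S_j\ge v\}|\le a_N(v)/(1-\gamma_0^2).$$
Integration against $v^{t-1}$ gives the first assertion and the upper bound on $a$. Since $S_j\le C_1^j$, $s>0$. Since $|(T^j)''|\le C^j$ and $\|D_j\|_\infty\ge\Lambda^j$, one has $D_j\ge\Lambda^j/2$ on an interval of length at least $C^{-j}$. By A3 the series diverges for large $t$, so $s<\infty$.

By (A.1), $\tilde a(v)=Ca(v/C)$ is submultiplicative for large arguments when $C$ is large. If $\tilde a(v)<v^{-s}$ at one such $v$, taking powers would give $a(w)=O(w^{-t})$ for some $t>s$. This is impossible, and the lower bound follows.

Suppose $T$ is expanding, and apply Lemma A.2 with $E=\{\tau_v<\infty\}$. For a fixed $p$, $T^{j+p}$ maps each $I$ onto $M$. On $I$, $S_{j+p}\ge cv$ and $D_{j+p}\le C/|I|$. Hence $a(cvw)\ge ca(v)a(w)$. The preceding argument, with inequalities reversed, gives $a(v)\le Cv^{-s}$.

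Suppose $T'>0$. The fixed points are finite in number and alternate between repelling and attracting. Orbits are monotone and spend a bounded time outside small neighborhoods of the fixed points. Let $x$ move away from a repelling fixed point $x^*$ with slope $\lambda$. Local linearization gives
$$D_j(x)\le C\min\{\lambda^j,|x-x^*|^{-1}\},$$
and $D_j(x)\ge c\lambda^j$ if $|x-x^*|\le c\lambda^{-j}$. For the remaining $x$, the $D_j(x)$ are uniformly bounded. So $\Lambda$ is the largest such $\lambda$.

Define $j_v$ by $(\gamma_0\Lambda^\beta)^{j_v}=v$. The set $\{S_j\ge v\}$ is empty for $j<j_v-C$ and has measure at most $C(\gamma_0^j/v)^{1/\beta}$. Its measure is at least $c\Lambda^{-j_v}$ for some $j\le j_v+C$. Therefore
$$a(v)\asymp\gamma_0^{2j_v}\Lambda^{-j_v}=v^{-(2H+1)/(\beta-H)}.\qquad∎$$

The set $\mathcal S$ is closed, nonempty by compactness, and disjoint from the basins. From now on fix $\rho<\operatorname{dist}(\mathcal S,Z)$, small enough for Lemma A.1(ii) with $A=A_0$. Let $N_0=\{y:\operatorname{dist}(y,\mathcal S)\ge\rho/8\}$. By compactness, there is $s'>s$ with $a_{N_0}(w)=o(w^{-s'})$.

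For a fixed $B\ge2$, call a level $v$ *balanced* if
$$a(v/w)\le Bw^{s'}a(v)\qquad\text{for all }w\ge1.$$
Choose $v\le n^{1/q}$ to maximize $a(v)v^{s'}$ within a factor of two. This level is balanced, and Lemma A.3 gives
$$v=n^{1/q-o(1)},\qquad cn^{-s/q}\le a(v)\le n^{-s/q+o(1)}. \tag{A.2}$$
If $a(v)\asymp v^{-s}$, take $B$ large and $v=n^{1/q}$ instead. Then (A.2) holds up to constants without the $o(1)$ terms.

**Lemma A.4.** *There are $K$ and $\varepsilon$ such that, for every balanced $v>1$, the function*
$$\phi=\sum_{l\ge0}\varepsilon^{l+1}\gamma_0^{\tau_{v/2^l}}$$
*satisfies $\sum_l\varepsilon^{l+1}a(v/2^l)^{1/2}\le a(v)^{1/2}/2$, and $\gamma_0^j\le\phi(x)$ whenever $j\le\tau_v(x)$ and $\Sigma_j(x)>Kv$.*

**Proof.** Let $n_l$ count the $i\le j$ with $S_i\ge v/2^l$. Then $\Sigma_j\le2C_1v\sum_l2^{-l}n_l$. Since $\sum_l2^{-l}(l+1)=4$, some $n_l$ exceeds $K(l+1)/(8C_1)$. For this $l$, $j\ge\tau_{v/2^l}+n_l-1$. This proves the last assertion with $\varepsilon=\gamma_0^{K/(8C_1)-1}$. The first follows from balance when $K$ is large. ∎

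The next lemma supplies test functions for the upper bound.

**Lemma A.5.** *Under* A4 *there are constants $p,A_1,\eta_0$ with the following property. For every large balanced $v$ there are disjoint intervals $I$, times $j=j_I\ge1$, and uniformly bounded complex functions $\psi_I$ supported on $I$, such that:*

(a) *$\sum_I\gamma_0^{2j}|I|\ge ca(v)$.*

(b) *$\operatorname{Re}\int\psi_I(\zeta W_{t,g}+r)\ge ct^j|I|$ whenever $0\le t-\gamma_0\le\eta_0$, $|\zeta-1|\le\eta_0$, $\|g-g_0\|_\infty\le\eta_0$, $\|g\|_{(\beta)}\le L$ and $\|r\|_{(\beta)}\le v$.*

(c) *$(y,i)$ is $A_1$-expanding for $y\in I$ and $i\le j$.*

(d) *In the branching case, $\psi_I=\sum_{k\le p}\psi_{I,k}$ with uniformly bounded terms supported on $I$. Here $\int\psi_{I,k}U^{j+k}h=0$ for all bounded $h$, and $(y,i)$ is $A_1$-expanding for $i\le j+k$ wherever $\psi_{I,k}(y)\ne0$.*

**Proof.** *Choice of intervals.* Put $v'=v/(C_2w)$, with $w$ a large constant. Remove two sets from $\{\tau_v<\infty\}$.

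The first is the set where $\Sigma_{\tau_v}>Kv$. By Lemma A.4, it contributes at most $a(v)/4$ to $a(v)$.

The second is the set where $T^{\tau_{v'}}x$ is farther than $\rho/4$ from $\mathcal S$. Apply (A.1) at level $v'$, with $\rho/80$ in place of $\rho$. By balance, this set contributes at most $Cw^{s'}a_{N_0}(w)a(v)$, which is below $a(v)/4$ for large $w$.

Apply Lemma A.2 at level $v'$ to what remains. This gives (a). Each center $x$ satisfies
$$\Sigma_j(x)+v\le CS_j(x),\qquad\operatorname{dist}(T^jx,\mathcal S)\le\rho/4. \tag{A.3}$$
In particular $T^jx\notin Z$, so (c) follows from Lemma A.1(ii).

*Rescaling.* Let $\ell:[0,1]\to I$ be affine and onto, and put $\Phi=T^j\circ\ell$. By Lemma A.1, $\Phi$ is injective, $|\Phi'|\ge\rho/2$, and its first $\beta+1$ derivatives are uniformly bounded.

The image of $\Phi$ contains the $\rho/2$-neighborhood of $T^jx$. This remains true if $I$ is cut off by an endpoint. Indeed, $D_j$ is large at that endpoint, so it is not in $Z$, and $T^j$ maps it to an endpoint. By (A.3), the image contains the $\rho/4$-neighborhood of a point of $\mathcal S$.

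Since $W_{t,g}=\sum_{i<j}(\omega t)^iU^ig+(\omega t)^jU^jW_{t,g}$,
$$(\omega t)^{-j}(\zeta W_{t,g}+r)\circ\ell=\zeta W_{t,g}\circ\Phi+f. \tag{A.4}$$
Lemma A.1(i), $t\ge\gamma_0$ and (A.3) give
$$\|f^{(\beta)}\|_\infty\le C\{G_j(x)+v\}/S_j(x)\le K_1.$$
Let $\mathcal K$ be the convex set of all complex $f\in\mathcal H^\beta[0,1]$ with $\|f^{(\beta)}\|_\infty\le K_1$.

*Separation.* Outside the branching case, let every $\mu_k$ be Lebesgue measure on $M^2$. In the branching case, let $\int F\,d\mu_k=\int_M\sum F(y,y')\,du$, the sum being over $y,y'\in T^{-k}u$ with $D_k>1$ at both. The number of such preimages is bounded for each $k$, so $\mu_k$ has bounded marginal densities.

I claim that there are $p$ and $c$ such that, for all these $\Phi$ and all $f\in\mathcal K$, the function $h=W_0+f\circ\Phi^{-1}$ satisfies
$$\sum_{k\le p}\int_{\Phi([0,1])^2}|h(y)-h(y')|\,d\mu_k\ge c. \tag{A.5}$$
Otherwise there are $\Phi_p$ and $f_p$, with $f_p(0)=0$, for which the sum tends to zero as $p\to\infty$. Along a subsequence, $\Phi_p\to\Phi$ in $C^\beta$, and all images contain one open interval $N$ meeting $\mathcal S$.

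If $\|f_p\|_{(\beta)}$ is bounded along a further subsequence, take a uniform limit $f\in\mathcal H^\beta$. By continuity, $W_0+f\circ\Phi^{-1}$ agrees at all linked pairs in $N$. This contradicts A4.

Otherwise a subsequence of $f_p/\|f_p\|_{(\beta)}$ converges to a nonconstant polynomial $P$ of degree below $\beta$. Then $P\circ\Phi^{-1}$ agrees at all linked pairs in $N$, which is impossible if every pair is linked. In the branching case, it makes $T^k$ at most $\beta$-to-one on the interior of $N\cap\{D_k>1\}$. Hence $|N\cap\{S_k\ge w\}|\le\beta w^{-1/\beta}$ for $w>1$, and $a_N(w)=O(w^{-1/\beta})$. This contradicts $q(N)=q<2+1/\beta$, and (A.5) is proved.

By the Hahn–Banach theorem in $L^1$, there are $|\xi_k|\le1$, supported on $\Phi([0,1])^2$, such that
$$\operatorname{Re}\sum_{k\le p}\int\xi_k(y,y')\{h(y)-h(y')\}\,d\mu_k\ge c$$
for all these $h$ simultaneously. The $k$-th integral equals $\int\tilde\psi_kh$ for a bounded function $\tilde\psi_k$. On $I$, set
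$$\psi_{I,k}=\omega^{-j}|I|\,D_j\cdot(\tilde\psi_k\circ T^j),\qquad\psi_I=\sum_k\psi_{I,k}.$$
Since $\|\zeta W_{t,g}-W_0\|_\infty\le C\eta_0$, (A.4) gives (b) for small $\eta_0$.

In the branching case, $\tilde\psi_k$ annihilates all functions of $T^k$ and vanishes where $D_k\le1$. On its support, the next $k\le p$ steps therefore have derivatives bounded above and away from zero. Together with (c), this gives (d). ∎

**Proof of Theorem 1.** Let $v$ be the balanced level in (A.2). It suffices to prove
$$c\min\{v^{-1},(na(v))^{-1/2}\}\le R_n\le\sup_{\Gamma\times\mathcal G}E|\widehat\gamma-\gamma|\le C/v. \tag{A.6}$$

*Lower bound.* Let $\delta$ be a small constant times the minimum in (A.6). Take $(\gamma,\gamma')=(\gamma_0+\delta,\gamma_0)$ if $d<\infty$, and the reversed pair if $d=\infty$. In both cases
$$c_\gamma(z)/c_{\gamma'}(z)=1+\delta\sum_jb_jz^j,\qquad|b_j|\le C\gamma_0^j.$$
With $F=\sum_jb_jU^jg_0$, one has $m_{\gamma,g_0}=c_{\gamma'}(U)(g_0+\delta F)$. I replace $F$ by a smooth approximation.

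Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Choose $K_2$ so that $\Sigma_j\le Kv$ implies $G_j\le K_2v$, and put
$$f=\sum_jb_j\,\chi\{G_j/(K_2v)\}\,U^jg_0.$$
Lemma A.1(i) gives $|(\bar D_j^2)^{(k)}|\le C\bar D_j^{k+2}$, and hence $|G_j^{(k)}|\le CG_j\bar D_j^k$, for $k\le\beta$. The derivatives of the $j$-th term up to order $\beta$ are therefore at most
$$C\gamma_0^j\bar D_j^\beta\,1\{G_j\le2K_2v\}.$$
By the definition of $G_j$, these bounds sum to at most $Cv$. Thus $\|f\|_{(\beta)}\le Cv$, and $g_1=g_0+\delta f$ lies in $\mathcal G$.

The series for $F$ and $f$ agree until $\Sigma_j$ first exceeds $Kv$. Lemma A.4 gives $|F-f|\le C(\gamma_0^{\tau_v}+\phi)$. Moreover,
$$\|U^i\gamma_0^{\tau_w}\|_2^2\le Ca(w)\qquad\text{for all }i\text{ and }w.$$
For bounded $w$ this holds because $a(w)\ge c$. For large $w$, $\tau_w(T^iy)<\infty$ forces $T^iy\notin Z$, and Lemma A.1(iii) applies. Consequently
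$$\|U^i(F-f)\|_2\le Ca(v)^{1/2},\qquad\|m_{\gamma,g_0}-m_{\gamma',g_1}\|_2\le C\delta a(v)^{1/2}. \tag{A.7}$$
The Kullback–Leibler divergence between the two samples is at most $Cn\delta^2a(v)\le1$. Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2) gives $R_n\ge c\delta$.

*Upper bound: a separating functional.* For $\theta\in\Gamma$, put $Q_\theta=(1-\omega\theta U)^{-1}$ if $d<\infty$, and $Q_\theta=1-\theta U$ if $d=\infty$. Then
$$Q_\theta m_{\gamma,g}=(\gamma-\theta)k(\gamma,\theta)W_{t,g}+r,\qquad\|r\|_{(\beta)}\le C, \tag{A.8}$$
where $k$ is smooth and $k_0=k(\gamma_0,\gamma_0)\ne0$.

For $d<\infty$, (A.8) holds with $t=\theta$. It follows on dividing $c_\gamma(z)$ by $1-\omega\theta z$, since the remainder $c_\gamma\{1/(\omega\theta)\}$ has a simple zero at $\gamma=\theta$. For $d=\infty$, it holds with $t=\gamma$, $k=1/\gamma$ and $r=\theta g/\gamma$.

With the intervals of Lemma A.5, define
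$$\mathcal L(h)=\operatorname{Re}\,k_0^{-1}\sum_I\gamma_0^j\int\psi_IQ_\theta h,\qquad V_0=\sum_I\gamma_0^{2j}|I|.$$
Let $V=\sum_I\gamma_0^j\theta^j|I|$ if $d<\infty$, and $V=V_0$ if $d=\infty$. Then $V\ge V_0\ge ca(v)$. For small $\eta$ and a large constant $C_3$, (A.8) and Lemma A.5(b) give
$$\mathcal L(m_{\gamma,g})/(\gamma-\theta)\ge cV\qquad\text{whenever }|\gamma-\theta|\ge C_3/v. \tag{A.9}$$

Expand $Q_\theta$ in powers $U^i$, whose coefficients have modulus at most $\theta^i$. Consider any collection of terms in which the test function attached to $U^i$ is supported where $(y,i)$ is $A_1$-expanding. By the Cauchy–Schwarz inequality and Lemma A.1(iii), they contribute at most $CV_0^{1/2}\|h\|_2$.

If $d=\infty$, all terms are of this kind by Lemma A.5(c). If $T$ is expanding, they are so because $Z$ is empty. In the branching case, all other terms vanish by Lemma A.5(d).

There remains the case $d<\infty$ and $s\ge1/\beta$. Here modify $\mathcal L$ by replacing $h$ with $\Pi h$ in the terms with $i>j_I$. The operator $\Pi$ is the orthogonal projection onto piecewise polynomials of degree below $\beta$, on equal cells of length $\asymp v^{-1/\beta}$. Since $\|m_{\gamma,g}-\Pi m_{\gamma,g}\|_\infty\le C/v$, the value $\mathcal L(m_{\gamma,g})$ changes by at most $CV/v$. So (A.9) persists with a larger $C_3$. The modified terms contribute at most
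$$CV\|\Pi h\|_\infty\le CVv^{1/(2\beta)}\|h\|_2\le CVn^{s/(2q)}\|h\|_2.$$

In every case, dividing $\mathcal L$ by $cV$ and using (A.2) gives a real function $\pi_\theta$ with
$$\frac{\int\pi_\theta m_{\gamma,g}}{\gamma-\theta}\ge1\ \text{ for }|\gamma-\theta|\ge C_3/v,\qquad\|\pi_\theta\|_2^2\le Cn^{s/q}\le Cn/v^2. \tag{A.10}$$

*Upper bound: the estimator.* Let
$$\Delta=\sup_{\Gamma\times\mathcal G}\Big|\frac1n\sum_i\frac{\pi_\theta(X_i)}{\varphi(X_i)}m_{\gamma,g}(X_i)-\int\pi_\theta m_{\gamma,g}\Big|.$$
The map $(\gamma,g)\mapsto m_{\gamma,g}$ is Lipschitz in the uniform norm. The regression functions are thus uniformly bounded, with $\varepsilon$-entropy $O(1/\varepsilon)$ in that norm.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L^2$ norm of the supremum of the empirical process by a constant times the uniform entropy integral times the $L^2$ norm of the envelope. Hence
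$$E\Delta^2\le C\|\pi_\theta\|_2^2/n\le C/v^2.$$
By (A.10), the choice $\pi_i=2\pi_\theta(X_i)/\{n\varphi(X_i)\}$, $\delta=C_3/v+2\Delta$ satisfies (2.2). The minimizer therefore has $E(\delta+|\boldsymbol\pi|)^2\le C/v^2$.

Condition on the design. By (2.2) and Chebyshev's inequality, $\sum_i\pi_i(\theta)Y_i$ fails to have the sign of $\gamma-\theta$ with probability at most $(1+\sigma^2)(\delta+|\boldsymbol\pi|)^2/(\gamma-\theta)^2$. Each such failure moves (2.3) by at most $\eta/n$. So
$$E|\widehat\gamma-\gamma|\le\frac\eta n+\frac\eta n\sum_{k=1}^n\min\Big\{1,\frac{C}{v^2(\gamma-\theta_k)^2}\Big\}\le\frac Cv.$$
This proves (A.6). ∎

**Proof of Theorem 2.** Fix an open interval $N$ with rational ends that meets $\mathcal S$, and an integer $l$. Consider the set of $g$ for which $W_{\gamma_0,g}-f$ agrees at all linked pairs in $N$, for some $f$ of $\mathcal H^\beta(N)$-norm at most $l$. This set is convex and symmetric, and it is closed by the Arzelà–Ascoli theorem. The irregular functions are the union of these countably many sets.

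By Baire's theorem, it suffices to show that each has empty interior. If one does not, every $g$ admits such an $f$ with
$$\|f\|_{(\beta)}\le C\|g\|_{(\beta)}. \tag{A.11}$$

Given any large $w_0$, there are an interior point $y\in N$ and a time $k$ with $S_k(y)\ge w_0$, because $q(N)<\infty$. In the branching case, one can also arrange a second interior point $y'\in N$ with
$$S_k(y')\ge w_0,\qquad T^ky'=T^ky,\qquad T^{k-1}y'\ne T^{k-1}y.$$

To see this, suppose that no such pair exists. For large $w$, let $E_{i,k}$ consist of the interior points of $N$ for which $\tau_w=k$ and $i$ is the last earlier time with $S_i<w_0$. Two orbits from $E_{i,k}$ cannot first meet at a time in $(i,k]$. So $T^{k-i}$ is injective on $T^iE_{i,k}$, where its derivative has modulus at least $(w/w_0)^{1/\beta}$. That image therefore has measure $O(w^{-1/\beta})$, and it avoids $Z$. Lemma A.1(iii) gives $|E_{i,k}|\le Cw^{-1/\beta}$. Summing with weights $\gamma_0^{2k}$ gives $a_N(w)=O(w^{-1/\beta})$, contrary to $q(N)<2+1/\beta$.

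By A1, periodic points are countable. After a small perturbation, one may assume that $u_0=T^ky$ is not periodic. Let $y(u)$ and $y'(u)$ be the local inverse branches of $T^k$ through the chosen points.

Take a smooth $\chi$ supported in $[-1/2,1/2]$, with $\chi(0)=1$. Put $g_b(x)=b^\beta\chi\{(Tx-u_0)/b\}$ near $T^{k-1}y$, and $g_b=0$ elsewhere. Then $\|g_b\|_{(\beta)}\le C$ for small $b$, with $C$ independent of $y$ and $k$.

Let $\Delta_b$ be the forward difference of order $\beta+1$ and step $b$ at $u_0$. The orbit of $y$ visits $T^{k-1}y$ only at time $k-1$, and the orbit of $y'$ never visits it. By dominated convergence, as $b\to0$,
$$b^{-\beta}|\Delta_bW_{\gamma_0,g_b}(y(\cdot))|\to\gamma_0^{k-1},\qquad b^{-\beta}\Delta_bW_{\gamma_0,g_b}(y'(\cdot))\to0.$$

On the other hand, the $\beta$-th derivative of $f(y(u))$ is $f^{(\beta)}(y(u))(dy/du)^\beta$ plus Lipschitz terms. Hence, uniformly in $f$,
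$$b^{-\beta}|\Delta_bf(y(\cdot))|\le2\|f\|_{(\beta)}\{D_k(y)^{-\beta}+o(1)\},$$
and likewise for $y'$. The function $W_{\gamma_0,g_b}-f$ is constant on $N$ or, in the branching case, agrees at $y(u)$ and $y'(u)$. So (A.11) gives $\gamma_0^{k-1}\le C\gamma_0^k/w_0$, which is false for large $w_0$. ∎

**Proof of Theorem 3.** The inverse of $c_\gamma(U)$ is bounded and Lipschitz in $\gamma$ for the uniform norm. Thus
$$\|\widehat g-g\|_\infty\le C\|\widehat m-m_{\gamma,g}\|_\infty+C|\widehat\gamma-\gamma|,$$
which gives the upper bound.

The two alternatives in the proof of Theorem 1 satisfy $\|g_1-g_0\|_\infty=\delta\|f\|_\infty$. By (A.7), $f$ converges in $L^2$ to $c_{\gamma_0}(U)^{-1}\dot c_{\gamma_0}(U)g_0$, where the dot denotes $\partial/\partial\gamma$. This limit is not zero. If it were, differentiating (A.8) in $\gamma$ at $\gamma=\theta=\gamma_0$ would show that $W_0\in\mathcal H^\beta$, contrary to A4. The risk is therefore at least $c\delta=n^{-1/q-o(1)}$.

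Finally, keep $\gamma=\gamma_0$ and add to $g_0$ a bump of width $b=n^{-1/(2\beta+1)}$ and height $cb^\beta$, supported outside $Z$. By Lemma A.1(iii), the regression function changes by $O(n^{-1/2})$ in $L^2$. The two-point bound gives a risk of at least $cn^{-\beta/(2\beta+1)}$. ∎
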